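\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\Qo}{Q_h^{\circ}}
\newcommand{\osc}{\operatorname{osc}_h}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ex}{\mathbb{E}}

\title{Sharp error estimates for consistency enforcement in the weak Galerkin approximation of Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
When the Dirichlet datum of a Stokes problem is evaluated by quadrature, the lowest-order weak Galerkin system has a flux defect, which must be distributed over the mesh to make the system consistent. We determine the effect of these two steps on the error for any Lipschitz polygon or polyhedron, convex or not, and any shape-regular simplicial mesh. Upper and lower bounds are proved for every boundary approximation and every distribution of the defect. Suppose that the quadrature has bounded weights and is exact for affine functions, and that the defect is distributed by volume. Then the defect drops out of the bounds, and the element averages of the velocity converge in $L^2$ with order $\min(\tau-\frac12,1+\kappa)$ when the velocity is in $H^\tau$, $\frac32<\tau\le\frac52$, and the force is in $H^\kappa$, $0\le\kappa\le1$. Both exponents are sharp on every such domain, for quasi-uniform meshes and a bounded number of nodes per facet. Second order therefore needs no convexity, but it does not follow from $H^2$ regularity, which corrects an estimate of Huang and Wang. On convex domains, a random boundary rule together with a smoothed load restores second order for $H^2$ velocities in the root mean square sense, up to a factor $|\ln h|^{1/2}$ in two dimensions.

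\section{Introduction}
\label{SEC:intro}

This paper concerns the lowest-order weak Galerkin (WG) method for the Stokes problem
\begin{equation}
\begin{cases}
-\mu\Delta\V u+\nabla p=\V f & \text{in }\Omega,\\
\nabla\cdot\V u=0 & \text{in }\Omega,\\
\V u=\V g & \text{on }\partial\Omega .
\end{cases}
\label{stokes}
\end{equation}
Here $\Omega\subset\mathbb R^d$ $(d=2,3)$ is a bounded connected Lipschitz polygon or polyhedron with outward normal $\V n$, $\mu>0$ is the viscosity, $\V f\in L^2(\Omega)^d$, and $\V g\in H^{1/2}(\partial\Omega)^d$ has zero net flux. In a computation the facet averages of $\V g$ are replaced by approximations $\V g_h$. The flux defect $\alpha_h=\int_{\partial\Omega}\V g_h\cdot\V n$ is then usually nonzero, and the discrete system has no solution.

Huang and Wang \cite{HW} restore solvability by subtracting $\alpha_h/N$ from each of the $N$ discrete continuity equations. For quasi-uniform meshes and $\V u\in H^2(\Omega)^d$, their Theorem~3.1 bounds the errors in the pressure, the velocity gradient and the velocity by $\mathcal O(h+|\alpha_h|)$. It also states that the element averages $\Qo\V u$ of the velocity satisfy
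\begin{equation}
\|\Qo\V u-\V u_h^\circ\|_{L^2(\Omega)}\le Ch^2\|\V u\|_{H^2(\Omega)}+C|\alpha_h| .
\label{HWclaim}
\end{equation}
The proof uses $H^2$ regularity of the dual problem, which holds on convex domains and fails in general.

Our aim is to find the sharp form of this theorem, with neither convexity nor quasi-uniformity. We obtain the following results.
\begin{itemize}
\item Theorem~\ref{thm:main} covers every weak solution, every $\V g_h$ and every distribution of $\alpha_h$. It identifies the quantities that must replace $|\alpha_h|$. Up to explicit remainders, the upper and lower bounds match in the energy norm on all domains, and in $L^2$ on convex ones.
\item Theorem~\ref{thm:rates} treats the usual quadrature rules, with the defect distributed by volume or, on quasi-uniform meshes, as in \cite{HW}. The first-order estimates hold with no $\alpha_h$ term. The element averages converge with second order on \emph{every} Lipschitz polygon or polyhedron if $\V u\in H^{5/2}$ and $\V f\in H^1$, or if $\V u\in H^3$.
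\item Theorem~\ref{thm:sharp} shows that these Sobolev indices cannot be lowered. In particular, \eqref{HWclaim} cannot hold with $C$ independent of $\V u$, even if $\Omega$ is convex and $\alpha_h=0$. For $H^2$ velocities, boundary quadrature limits the order to $3/2$, and the treatment of the load limits it to $1$.
\item Theorem~\ref{thm:random} removes both limits by changing only the right-hand side. With $d$ random nodes per boundary facet and a smoothed load, the energy error is quasi-optimal for every weak solution. On convex domains \eqref{HWclaim} then holds with no $\alpha_h$ term, up to a factor $|\ln h|^{1/2}$ if $d=2$. Both statements are in the root mean square sense.
\end{itemize}

Several lines of earlier work are close to ours. The WG scheme is equivalent to the pressure-robust Crouzeix--Raviart method of Linke \cite{Linke}. For homogeneous boundary data and an $H^2$-regular dual problem, second-order $L^2$ estimates for that method were proved in \cite{LMW} with additional smoothness, and in \cite{BLMS} with a richer lifting. Energy estimates under minimal regularity are given in \cite{LMN,VZ}, and we use the smoothing operator of Verf\"urth and Zanotti \cite{VZ} throughout. Approximate boundary data for conforming Stokes elements are studied in \cite{ALP,DGL,EST,GP}. In particular, Apel, Lorenz and Pfefferer \cite{ALP} allow nonconvex polygons and observe that the accuracy of the data matters more than their discrete compatibility.

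For the Poisson equation, the sensitivity of the $L^2$ error to interpolated boundary data is discussed in \cite{BCD}. Horger, Melenk and Wohlmuth \cite{HMW} showed, for conforming elements on quasi-uniform meshes, that extra smoothness of the solution can replace $H^2$ regularity of the dual problem. We adapt their idea to a nonconforming Stokes method on shape-regular meshes. The random rule is a form of Haber's stratified antithetic sampling \cite{Haber}. The advantage of random sampling in negative norms is known from \cite{Heinrich}, and is applied to finite element loads in \cite{Storn}.

Section~\ref{SEC:formulation} describes the scheme. The error analysis is carried out in Section~\ref{SEC:error}. Section~\ref{SEC:sharp} contains the sharpness results and the random rule. Section~\ref{SEC:example} compares distributions of the defect on an explicit example, and Section~\ref{SEC:conclusions} gives conclusions.

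\section{The weak Galerkin scheme with consistency enforcement}
\label{SEC:formulation}

We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and omit $D$ when $D=\Omega$. The norm of $H^t(\Omega)$ is $\|\cdot\|_t$, and $|\cdot|_{t,D}$ is the Sobolev--Slobodeckij seminorm on $D$. The divergence of a matrix is taken row by row. The pair $(\V u,p)\in H^1(\Omega)^d\times L^2(\Omega)$ is the weak solution of \eqref{stokes}. The pressures of all Stokes problems on $\Omega$, continuous or discrete, are normalized to have mean zero.

\begin{lem}
\label{lem:reg}
There is $s\in(\frac12,1]$, depending on $\Omega$, such that for every $\V\varphi\in L^2(\Omega)^d$ the solution of
\begin{equation}
-\Delta\V\Psi+\nabla\psi=\V\varphi,\qquad \nabla\cdot\V\Psi=0,\qquad \V\Psi\in H_0^1(\Omega)^d
\label{dual}
\end{equation}
satisfies $\|\V\Psi\|_{1+s}+\|\psi\|_s\le C\|\V\varphi\|$. If $\Omega$ is convex, one can take $s=1$.
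\end{lem}

\begin{proof}
This is the regularity theory of \cite{Dauge,KO}; see also \cite[Chapter~11]{MR}. One can take $s>\frac12$ because the singular exponents of a plane corner or an edge with opening less than $2\pi$ have real part greater than $\frac12$, and a vertex in three dimensions has no exponent with real part in $[-1,0]$ \cite{KMS}.
\end{proof}

We fix such an $s$, with $s=1$ if $\Omega$ is convex. Let $\mathcal T_h$ be a conforming shape-regular simplicial mesh with $N$ elements. An element $K$ and a facet $e$ have diameters $h_K$, $h_e$ and barycenters $\V x_K$, $\V x_e$, and $h=\max_Kh_K$. The union of the elements touching $K$ is $\Omega_K$. The operators $\Qo$ and $Q_h^\partial$ take \emph{exact} averages over elements and facets. Positive constants $c$ and $C$ depend only on $\Omega$, the shape regularity, the Sobolev indices involved and, where it occurs, a bound $C_0$. They do not depend on $h$, $\mu$ or the data.

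Let $W_h$ be the space of piecewise constant functions. The space $\V V_h$ consists of the pairs $\V v=\{\V v^\circ,\V v^\partial\}$, where $\V v^\circ$ is a constant vector on each element and $\V v^\partial$ is a constant vector on each facet. In the subspace $\V V_h^0$ we have $\V v^\partial=0$ on $\partial\Omega$. With $RT_0(K)=P_0(K)^d+\V xP_0(K)$, the weak gradient $\nabla_w\V v|_K\in RT_0(K)^d$ and the weak divergence are given by
\[
(\nabla_w\V v,W)_K=(\V v^\partial,W\V n)_{\partial K}-(\V v^\circ,\nabla\cdot W)_K\quad\forall W\in RT_0(K)^d,
\qquad
\nabla_w\cdot\V v|_K=\frac{(\V v^\partial,\V n)_{\partial K}}{|K|} .
\]
The lifting $\Lambda_h\V v$ is the Raviart--Thomas field with normal component $\V v^\partial\cdot\V n$ on each facet.

Let $\V g_h$ be any vector function that is constant on each boundary facet, and put $\alpha_h=(\V g_h,\V n)_{\partial\Omega}$. Let $\omega_h\in W_h$ satisfy $\int_\Omega\omega_h=1$. The scheme seeks $\V u_h\in\V V_h$ with $\V u_h^\partial=\V g_h$ on $\partial\Omega$, and $p_h\in W_h$, such that
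\begin{equation}
\begin{cases}
\mu(\nabla_w\V u_h,\nabla_w\V v)-(p_h,\nabla_w\cdot\V v)=(\V f,\Lambda_h\V v) & \forall\V v\in\V V_h^0,\\
(\nabla_w\cdot\V u_h,q)=\alpha_h(\omega_h,q) & \forall q\in W_h .
\end{cases}
\label{scheme}
\end{equation}
As in \cite{HW}, the load is integrated exactly. The density $\omega_h$ describes how the defect is distributed.
\begin{itemize}
\item The \emph{equal distribution} $\omega_h|_K=1/(N|K|)$ gives the scheme of \cite{HW}. Here $\|\omega_h\|$ is bounded if the mesh is quasi-uniform.
\item The \emph{distribution by volume} $\omega_h=1/|\Omega|$ minimizes $\|\omega_h\|$ on every mesh.
\item \emph{Pinning} the pressure on an element $K_0$ and dropping the continuity equation there corresponds to $\omega_h=1_{K_0}/|K_0|$.
\end{itemize}

Let $\V X_h$ be the Crouzeix--Raviart space of piecewise affine vector fields $\V v$ whose facet averages $\V v^\partial$ are single-valued. Let $\V X_h^0$ be the subspace with $\V v^\partial=0$ on $\partial\Omega$, and let $\nabla_h$ be the elementwise gradient. Since $\Lambda_h$ depends only on facet values, it also acts on $\V X_h$. The interpolant $I_h:H^1(\Omega)^d\to\V X_h$ preserves facet averages. We use the standard facts (see \cite{EG})
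\begin{equation}
\nabla_hI_h\V\phi=\Qo\nabla\V\phi,\qquad
\|\V\phi-I_h\V\phi\|_K\le Ch_K\|\nabla\V\phi-\Qo\nabla\V\phi\|_K,\qquad
\|\V v-\Lambda_h\V v\|\le Ch\|\nabla_h\V v\| .
\label{interp}
\end{equation}
The first identity transfers the inf-sup condition of $\Omega$ to the discrete spaces. Hence, for $\V z\in\V X_h^0$ and $r\in W_h$ of mean zero,
\begin{equation}
\|\nabla_h\V z\|+\|r\|\le C\sup_{0\ne\V v\in\V X_h^0}\frac{(\nabla_h\V z-rI,\nabla_h\V v)}{\|\nabla_h\V v\|}+C\|\nabla_h\cdot\V z\| .
\label{stab}
\end{equation}

\begin{lem}
\label{lem:CR}
The scheme \eqref{scheme} has a unique solution. If $\V U\in\V X_h$ has the facet values $\V u_h^\partial$, then $\V u_h^\circ=\Qo\V U$, $\nabla_w\V u_h=\nabla_h\V U$, and
\begin{equation}
(\mu\nabla_h\V U-p_hI,\nabla_h\V v)=(\V f,\Lambda_h\V v)\quad\forall\V v\in\V X_h^0,
\qquad \nabla_h\cdot\V U=\alpha_h\omega_h .
\label{CR}
\end{equation}
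\end{lem}

\begin{proof}
For $\V v\in\V V_h$, let $\hat{\V v}\in\V X_h$ have the same facet values. Integration by parts gives $\nabla_w\cdot\V v=\nabla_h\cdot\hat{\V v}$ and
\[
\nabla_w\V v|_K=\nabla\hat{\V v}+\frac{d|K|}{\|\V x-\V x_K\|_K^2}\,(\Qo\hat{\V v}-\V v^\circ)\otimes(\V x-\V x_K).
\]
The two terms on the right are orthogonal in $L^2(K)$. Testing \eqref{scheme} with $\V v^\partial=0$ therefore gives $\V u_h^\circ=\Qo\V U$, and the remaining equations are \eqref{CR}. These are uniquely solvable by \eqref{stab}, because $\int_\Omega\alpha_h\omega_h$ equals the flux of $\V g_h$.
\end{proof}

The next lemma recalls the smoothing operator of \cite{VZ}.

\begin{lem}
\label{lem:E}
There is a linear map $E_h:\V X_h^0\to H_0^1(\Omega)^d$, with values that are piecewise polynomials of degree at most $d$ on the barycentric refinement of $\mathcal T_h$, such that $I_hE_h\V v=\V v$, $\nabla\cdot E_h\V v=\nabla_h\cdot\V v$, and
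\begin{equation}
h_K^{-1}\|E_h\V v-\V v\|_K+\|\nabla(E_h\V v-\V v)\|_K\le C\|\nabla_h(\V v-\V\phi)\|_{\Omega_K}
\quad\forall K\in\mathcal T_h,\ \forall\V\phi\in H_0^1(\Omega)^d .
\label{E}
\end{equation}
\end{lem}

\begin{proof}
Take the continuous piecewise affine field that averages $\V v$ at interior vertices and vanishes on $\partial\Omega$. Add facet bubbles of degree $d$ to restore the facet averages of $\V v$, and call the result $\tilde{\V v}$. On each $K$, the polynomial $\nabla\cdot(\V v-\tilde{\V v})$ has mean zero. By \cite[Theorem~3.1]{GN}, it is the divergence of a field in $H_0^1(K)^d$ of degree $d$ on the barycentric refinement of $K$, whose gradient has norm at most $C\|\nabla\cdot(\V v-\tilde{\V v})\|_K$. Adding the fields of least gradient norm to $\tilde{\V v}$ defines $E_h\V v$.

By scaling, the square of the left side of \eqref{E} is at most $C\sum h_e^{-1}\|[\V v]\|_e^2$. The sum runs over the facets touching $K$, and $[\V v]$ denotes the jump, or the trace on $\partial\Omega$. Since $[\V v]=[\V v-\V\phi]$ has mean zero on $e$, the trace and Poincar\'e inequalities give \eqref{E}.
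\end{proof}

We measure the nonconformity of $\V v\in\V X_h^0$ by
\[
\Theta\V v=\nabla E_h\V v-\nabla_h\V v .
\]
This matrix field is trace-free, it has mean zero on each element, and $\|\Theta\V v\|\le C\|\nabla_h\V v\|$. Replacing $\Lambda_h$ by $E_h$ in \eqref{CR}, as in \cite{VZ}, gives the scheme with \emph{smoothed load}. Its matrix is unchanged.

\section{Effects of boundary quadrature and consistency enforcement on the error}
\label{SEC:error}

We first introduce the quantities that appear in the estimates. The error in the boundary datum is
\[
\V\delta=\V g_h-Q_h^\partial\V g,\qquad\text{so that}\qquad \alpha_h=(\V\delta,\V n)_{\partial\Omega}.
\]
Its effect in the energy norm will be measured by
\[
D_h=\min\{\|\nabla_h\V v\|:\ \V v\in\V X_h,\ \V v^\partial=\V\delta\text{ on }\partial\Omega\}+|\alpha_h|\,\|\omega_h\| .
\]
The first term is a discrete $H^{1/2}(\partial\Omega)$ seminorm of $\V\delta$. For $\frac12<t\le1$, let $\mathcal H^t$ be the Hilbert space of pairs $(\V\Psi,\psi)\in H^{1+t}(\Omega)^d\times H^t(\Omega)$ with $\nabla\cdot\V\Psi=0$ in $\Omega$ and $\V\Psi=0$ on $\partial\Omega$. The effect in $L^2$ will be measured by
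\[
\mathcal N_t=\|\mathcal F\|_{(\mathcal H^t)'},\qquad
\mathcal F(\V\Psi,\psi)=(\V\delta,\psi\V n-\partial_{\V n}\V\Psi)_{\partial\Omega}-\alpha_h(\omega_h,\psi).
\]
Extending $\V\delta$ by zero facet values, and using the trace theorem, we find
\begin{equation}
D_h\le C\Big(\sum_{e\subset\partial\Omega}h_e^{-1}\|\V\delta\|_e^2\Big)^{1/2}+|\alpha_h|\,\|\omega_h\|,
\quad
\mathcal N_t\le C\big(\|\V\delta\|_{\partial\Omega}+|\alpha_h|\,\|\omega_h\|\big),
\quad
|\alpha_h|\le C\|\V\delta\|_{\partial\Omega}.
\label{DN}
\end{equation}
With the weight $\rho(\V x)=h+\dist(\V x,\partial\Omega)$, we also set
\begin{gather*}
\mathcal E_h=\|\nabla\V u-\Qo\nabla\V u\|,\qquad
\mathcal E_{h,s}=h\,\|\rho^{s-1}(\nabla\V u-\Qo\nabla\V u)\|\le h^s\mathcal E_h,\\
\osc=\mu^{-1}\inf\big\{h\|\V f-\nabla\phi-\V F\|+h^2\|\nabla\V F\|:\ \phi\in H^1(\Omega),\ \V F\in H^1(\Omega)^d\big\}.
\end{gather*}
The term $\osc$ does not change when a gradient is added to $\V f$, so the estimates below are pressure-robust.

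\begin{lem}
\label{lem:approx}
For $1\le\tau\le\frac52$, $0\le\kappa\le1$ and $\phi\in H^1(\Omega)$,
\[
\mathcal E_h\le Ch^{\min(\tau-1,1)}\|\V u\|_\tau,\qquad
\mathcal E_{h,s}\le Ch^{\min(\tau-1+s,2)}\|\V u\|_\tau,\qquad
\osc\le C\mu^{-1}h^{1+\kappa}\|\V f-\nabla\phi\|_\kappa ,
\]
whenever the norms on the right are finite.
\end{lem}

\begin{proof}
The first bound is standard, and it implies the second for $\tau\le2$. For $\tau>2$ put $\theta=\min(\tau-2,1-s)\in[0,\frac12)$. The weight $\rho$ varies by at most a factor $2$ on each element, so the elementwise Poincar\'e inequality gives
\[
\mathcal E_{h,s}\le Ch^2\|\rho^{s-1}\nabla^2\V u\|\le Ch^{1+s+\theta}\|\rho^{-\theta}\nabla^2\V u\|\le Ch^{1+s+\theta}\|\V u\|_{2+\theta}.
\]
The last step is the Hardy inequality $\|\dist(\cdot,\partial\Omega)^{-\theta}v\|\le C\|v\|_\theta$, valid for $0\le\theta<\frac12$ \cite[Section~1.4.4]{Grisvard}. The third bound follows by interpolation between $L^2$ and $H^1$.
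\end{proof}

\begin{lem}
\label{lem:load}
For every $\V v\in\V X_h^0$ we have $|(\V f,E_h\V v-\Lambda_h\V v)|\le C\mu\osc\|\nabla_h\V v\|$.
\end{lem}

\begin{proof}
The field $\V y=E_h\V v-\Lambda_h\V v$ is divergence-free. Its normal component is continuous across facets, has mean zero on every facet, and vanishes on $\partial\Omega$. Thus $(\nabla\phi,\V y)=0$. Moreover $\|\V y\|\le Ch\|\nabla_h\V v\|$ by \eqref{interp} and \eqref{E}. It remains to show that $|(\V F,\V y)|\le Ch\|\nabla\V F\|\,\|\V y\|$ for $\V F\in H^1(\Omega)^d$.

This bound is clear for the part $\V F-\Qo\V F$. On $K$, the constant $\V F_K=\Qo\V F|_K$ is the gradient of $\V F_K\cdot\V x$. Integrating by parts and using the zero facet fluxes of $\V y$, we get
\[
(\Qo\V F,\V y)=\sum_{e=K\cap K'}\int_e(\V F_K-\V F_{K'})\cdot(\V x-\V x_e)\;\V y\cdot\V n_K .
\]
By scaling, $|\V F_K-\V F_{K'}|\le Ch_e^{1-d/2}\|\nabla\V F\|_{K\cup K'}$ and $\int_e|\V y|\le Ch_e^{d/2-1}\|\V y\|_K$. The Cauchy--Schwarz inequality completes the proof.
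\end{proof}

Let $(\V U^*,p_h^*)$ solve \eqref{CR} with the exact averages $\V g_h=Q_h^\partial\V g$. We split the error as
\begin{equation}
I_h\V u-\V U=\V e_h-\V w,\qquad \V e_h=I_h\V u-\V U^*,\qquad \V w=\V U-\V U^* .
\label{split}
\end{equation}
Then $\V e_h\in\V X_h^0$ and $\nabla_h\cdot\V e_h=0$, while $\V w^\partial=\V\delta$ on $\partial\Omega$ and $\nabla_h\cdot\V w=\alpha_h\omega_h$.

\begin{lem}
\label{lem:energy}
For all $\V v\in\V X_h^0$,
\begin{equation}
\mu(\nabla_h\V e_h,\nabla_h\V v)-(\Qo p-p_h^*,\nabla_h\cdot\V v)
=-\mu(\nabla\V u-\Qo\nabla\V u,\Theta\V v)+(\V f,E_h\V v-\Lambda_h\V v).
\label{erreq}
\end{equation}
Moreover,
\begin{equation}
\|\nabla_h\V e_h\|+\mu^{-1}\|\Qo p-p_h^*\|\le C(\mathcal E_h+\osc),\qquad
\|\nabla_h\V w\|+\mu^{-1}\|p_h-p_h^*\|\le CD_h .
\label{energy}
\end{equation}
For the smoothed load, the last term of \eqref{erreq} and the term $\osc$ are absent.
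\end{lem}

\begin{proof}
By \eqref{interp} and \eqref{CR}, the left side of \eqref{erreq} equals $\mu(\nabla\V u,\nabla_h\V v)-(p,\nabla\cdot E_h\V v)-(\V f,\Lambda_h\V v)$. Testing \eqref{stokes} with $E_h\V v$ and using $\Qo\Theta\V v=0$ gives \eqref{erreq}. The first bound in \eqref{energy} follows from \eqref{stab} and Lemma~\ref{lem:load}.

Next, $(\mu\nabla_h\V w-(p_h-p_h^*)I,\nabla_h\V v)=0$ for all $\V v\in\V X_h^0$. Let $\V w_0$ attain the minimum in the definition of $D_h$. The second bound follows from \eqref{stab} with $\V z=\V w-\V w_0$ and $r=\mu^{-1}(p_h-p_h^*)$.
\end{proof}

On a nonconvex domain the dual solution is approximated only with order $s$. However, \eqref{erreq} involves the nonconformity of the test function rather than its error. The next two lemmas show that the nonconformity of the discrete dual solution is of first order away from the boundary. For $\V\varphi\in L^2(\Omega)^d$, let $(\V z,r)\in\V X_h^0\times W_h$ solve
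\begin{equation}
(\sigma,\nabla_h\V v)=(\V\varphi,E_h\V v)\quad\forall\V v\in\V X_h^0,\qquad
\nabla_h\cdot\V z=0,\qquad\text{where }\sigma=\nabla_h\V z-rI .
\label{ddual}
\end{equation}
The first lemma is an interior estimate in the spirit of \cite{AL}, which needs no quasi-uniformity. For a ball $B$, we write $\lambda B$ for the concentric ball with $\lambda$ times the radius.

\begin{lem}
\label{lem:interior}
Let $B\subset\Omega$ be a ball of radius $R\ge16h$, and let $\bar\sigma$ be the average of $\sigma$ over $B$. Then
\[
\|\Theta\V z\|_{\frac14B}\le C\frac hR\,M,\qquad\text{where } M=\|\sigma-\bar\sigma\|_B+R\|\V\varphi\|_B .
\]
\end{lem}

\begin{proof}
Put $\Theta=\Theta\V z$, $\tilde\sigma=\sigma-\bar\sigma$ and $\epsilon=hM/R$. Write $\bar\sigma=A_0-\bar rI$, where $A_0$ and $\bar r$ are the averages of $\nabla_h\V z$ and $r$ over $B$. Since $\nabla_h\V z-A_0$ is trace-free, $|\nabla_h\V z-A_0|\le|\tilde\sigma|$ pointwise. Let $\V Y=E_h\V z-A_0\V x-\V a$, with the constant $\V a$ chosen so that $\V Y$ has mean zero on $\frac12B$. Then $\nabla\cdot\V Y=0$. We apply \eqref{E} with a function $\V\phi$ that equals $A_0\V x$ on $\frac78B$, and then the Poincar\'e inequality, to get
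\begin{equation}
\|\Theta\|_{\frac34B}+\|\nabla\V Y\|_{\frac12B}+R^{-1}\|\V Y\|_{\frac12B}\le CM .
\label{int1}
\end{equation}

\emph{Step 1: a comparison solution.}
Choose $\eta\in C_c^\infty(\frac12B)$ with $\eta=1$ on $\frac14B$ and $|\nabla^j\eta|\le CR^{-j}$ for $j\le2$. Let $(\V V,q)\in H_0^1(B)^d\times L^2(B)$ solve
\[
-\Delta\V V+\nabla q=\eta\V\varphi-\tilde\sigma\nabla\eta-\nabla\cdot(\V Y\otimes\nabla\eta),\qquad
\nabla\cdot\V V=\V Y\cdot\nabla\eta,\qquad
\int_Bq=\int_B\eta(r-\bar r).
\]
This problem is solvable because $\V Y\cdot\nabla\eta=\nabla\cdot(\eta\V Y)$ has mean zero. By \eqref{int1}, the force and the gradient of the prescribed divergence have $L^2$ norms at most $CM/R$. The $H^2\times H^1$ regularity of the Stokes problem on a ball \cite[Chapter~IV]{Galdi} and scaling give $\|\nabla^2\V V\|_B+\|\nabla q\|_B\le CM/R$. On $B$ define
\[
\V\xi=\eta\V Y-\V V,\qquad m=\eta(r-\bar r)-q,\qquad A=\nabla\V\xi-\eta\Theta,\qquad X=A-mI,
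\]
and extend these functions by zero. Then $\V\xi\in H_0^1(B)^d$ is divergence-free, $A$ is trace-free, and
\[
X=\eta\tilde\sigma+\V Y\otimes\nabla\eta-(\nabla\V V-qI)\quad\text{in }B.
\]
Since $\tilde\sigma$ is piecewise constant, the elementwise Poincar\'e inequality yields
\begin{equation}
\sum_{K\cap\frac12B\ne\emptyset}\|X-\Qo X\|_K^2\le C\epsilon^2 .
\label{int2}
\end{equation}
For $\V\phi\in H_0^1(B)^d$, the equation for $\V V$, \eqref{interp} and \eqref{ddual} give
\[
(X,\nabla\V\phi)=(\tilde\sigma,\nabla(\eta\V\phi))-(\V\varphi,\eta\V\phi)=(\V\varphi,E_hI_h(\eta\V\phi)-\eta\V\phi).
\]
The last test function is supported in $B$ and has norm at most $Ch\|\nabla(\eta\V\phi)\|\le Ch\|\nabla\V\phi\|$. Thus
\begin{equation}
|(X,\nabla\V\phi)|\le C\epsilon\|\nabla\V\phi\|\qquad\forall\V\phi\in H_0^1(B)^d .
\label{int3}
\end{equation}

\emph{Step 2: bounds in terms of $A$.}
Let $\eta_h\in W_h$ have the values $\eta_K=\eta(\V x_K)$. For $K$ meeting $\frac12B$, apply \eqref{E} with $\V v=\eta_K\V z$ and $\V\phi=\eta_KE_h\V z-\V\xi$. This gives
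\[
\|\eta_K\Theta\|_K\le C\|\nabla\V\xi-\eta_K\Theta\|_{\Omega_K}\le C\|A\|_{\Omega_K}+C\frac hR\|\Theta\|_{\Omega_K}.
\]
These patches lie in $\frac34B$. Hence, by \eqref{int1}, we have $\|(\eta-\eta_h)\Theta\|\le C\epsilon$ and
\begin{equation}
\|\eta_h\Theta\|+\|\eta\Theta\|+\|\nabla\V\xi\|\le C(\|A\|+\epsilon).
\label{int4}
\end{equation}
Since $m$ has mean zero, $m=\nabla\cdot\V\phi$ for some $\V\phi\in H_0^1(B)^d$ with $\|\nabla\V\phi\|\le C\|m\|$. Then $\|m\|^2=(A-X,\nabla\V\phi)$, and \eqref{int3} shows that $\|m\|+\|X\|\le C(\|A\|+\epsilon)$.

\emph{Step 3: the bound for $A$.}
Because $A$ is trace-free and $\Qo(\eta_h\Theta)=0$,
\[
\|A\|^2=(X,A)=(X,\nabla\V\xi)-(X,(\eta-\eta_h)\Theta)-(X-\Qo X,\eta_h\Theta).
\]
By \eqref{int2}, \eqref{int3} and Step~2, each term on the right is at most $C\epsilon(\|A\|+\epsilon)$. Therefore $\|A\|\le C\epsilon$, and \eqref{int4} proves the lemma.
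\end{proof}

\begin{lem}
\label{lem:weighted}
The solution of \eqref{ddual} satisfies $\|\rho^{1-s}\Theta\V z\|\le Ch\|\V\varphi\|$.
\end{lem}

\begin{proof}
Let $S=\nabla\V\Psi-\psi I$, with $(\V\Psi,\psi)$ from \eqref{dual}. Problem \eqref{ddual} is the scheme with smoothed load for \eqref{dual}. Lemmas~\ref{lem:reg} and \ref{lem:energy}, and \eqref{E} with $\V\phi=\V\Psi$, therefore give
\begin{equation}
\|\sigma-S\|+\|\Theta\V z\|\le Ch^s\|\V\varphi\| .
\label{glob}
\end{equation}
This proves the claim if $s=1$. If $s<1$, it gives the required bound on the set where $\dist(\V x,\partial\Omega)<32h$.

By Vitali's lemma, the rest of $\Omega$ is covered by balls $\frac14B_i$, where $B_i$ has center $\V x_i$ and radius $R_i=\frac12\dist(\V x_i,\partial\Omega)\ge16h$, and the balls $\frac1{20}B_i$ are disjoint. On $B_i$ the distance to $\partial\Omega$ lies between $R_i$ and $3R_i$, so the $B_i$ have bounded overlap. The fractional Poincar\'e inequality gives $\|\sigma-\bar\sigma\|_{B_i}\le\|\sigma-S\|_{B_i}+CR_i^s|S|_{s,B_i}$. By Lemma~\ref{lem:interior},
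\[
\|\rho^{1-s}\Theta\V z\|_{\frac14B_i}\le Ch\big(h^{-s}\|\sigma-S\|_{B_i}+|S|_{s,B_i}+\|\V\varphi\|_{B_i}\big).
\]
We square, sum over $i$, and use \eqref{glob} and Lemma~\ref{lem:reg}.
\end{proof}

We can now state the general error estimate.

\begin{thm}
\label{thm:main}
Let $\Omega$ be a Lipschitz polygon or polyhedron and let $\mathcal T_h$ be shape-regular. Let $(\V u,p)$ be the weak solution of \eqref{stokes} with $\V f\in L^2(\Omega)^d$, and let $(\V u_h,p_h)$ solve \eqref{scheme} with any $\V g_h$ and any $\omega_h$. Put $\mathcal R_h=\mathcal E_{h,s}+h^sD_h+\osc$. Then
\begin{gather}
\|\Qo p-p_h\|\le C\mu(\mathcal E_h+D_h+\osc),\label{main1}\\
c(\mathcal E_h+D_h)\le\|\nabla\V u-\nabla_w\V u_h\|\le C(\mathcal E_h+D_h+\osc),\label{main2}\\
c\,\mathcal N_1-C\mathcal R_h\le\|\Qo\V u-\V u_h^\circ\|\le C(\mathcal N_s+\mathcal R_h).\label{main3}
\end{gather}
For the smoothed load, the same estimates hold without $\osc$.
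\end{thm}

\begin{proof}
By Lemma~\ref{lem:CR} and \eqref{interp},
\[
\|\nabla\V u-\nabla_w\V u_h\|^2=\mathcal E_h^2+\|\nabla_h(\V U-I_h\V u)\|^2 .
\]
Thus \eqref{main1} and the upper bound in \eqref{main2} follow from \eqref{split} and \eqref{energy}. The function $\V U-I_h\V u$ has boundary values $\V\delta$ and divergence $\alpha_h\omega_h$. Hence $D_h\le(1+\sqrt d)\|\nabla_h(\V U-I_h\V u)\|$, which gives the lower bound.

For \eqref{main3} we write $\Qo\V u-\V u_h^\circ=\Qo(\V u-I_h\V u)+\Qo\V e_h-\Qo\V w$. The first term has norm at most $Ch\mathcal E_h\le C\mathcal E_{h,s}$. For the second, take $\V v=\V e_h$ in \eqref{ddual} and $\V v=\V z$ in \eqref{erreq}. Using Lemmas~\ref{lem:load} and \ref{lem:weighted} and the bound $\|\nabla_h\V z\|\le C\|\V\varphi\|$, we obtain
\[
(\V\varphi,E_h\V e_h)=-(\nabla\V u-\Qo\nabla\V u,\Theta\V z)+\mu^{-1}(\V f,E_h\V z-\Lambda_h\V z)
\le C(\mathcal E_{h,s}+\osc)\|\V\varphi\| .
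\]
Since $\V e_h=I_hE_h\V e_h$ and $E_h\V e_h$ is piecewise polynomial, scaling gives $\|\V e_h\|\le C\|E_h\V e_h\|$. Consequently
\begin{equation}
\|\Qo\V u-\V u_h^\circ+\Qo\V w\|\le C(\mathcal E_{h,s}+\osc).
\label{L2a}
\end{equation}

It remains to estimate $\Qo\V w$. Let $(\V\Psi,\psi)\in\mathcal H^t$, put $S=\nabla\V\Psi-\psi I$, and assume that $\V\varphi=-\nabla\cdot S$ is in $L^2(\Omega)^d$. Since $t>\frac12$, the rowwise Raviart--Thomas interpolant $\Pi_hS$ is defined. It satisfies $\|S-\Pi_hS\|\le Ch^t\|S\|_t$ and $\nabla\cdot\Pi_hS=-\Qo\V\varphi$ \cite{EG}. Elementwise integration by parts gives
\begin{equation}
(\V\varphi,\Qo\V v)=(\Pi_hS,\nabla_h\V v)-(S\V n,\V v^\partial)_{\partial\Omega}\qquad\forall\V v\in\V X_h .
\label{ibp}
\end{equation}
The field $I_h\V\Psi\in\V X_h^0$ is discretely divergence-free, so $(\nabla\V\Psi,\nabla_h\V w)=(\nabla_hI_h\V\Psi,\nabla_h\V w)=0$. Therefore $(S,\nabla_h\V w)=-\alpha_h(\omega_h,\psi)$, and \eqref{ibp} and \eqref{energy} imply
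\begin{equation}
|(\V\varphi,\Qo\V w)-\mathcal F(\V\Psi,\psi)|=|(\Pi_hS-S,\nabla_h\V w)|\le Ch^tD_h\|S\|_t .
\label{L2b}
\end{equation}
Taking $t=s$ and the solution of \eqref{dual} with $\V\varphi=\Qo\V w$, we get $\|\Qo\V w\|\le C(\mathcal N_s+h^sD_h)$. Taking $t=1$ and an arbitrary pair in $\mathcal H^1$, we get $\mathcal N_1\le C(\|\Qo\V w\|+hD_h)$. Together with \eqref{L2a}, these bounds prove \eqref{main3}.
\end{proof}

On a convex domain $s=1$, and \eqref{main2} gives $\mathcal R_h\le Ch\|\nabla\V u-\nabla_w\V u_h\|+\osc$. Up to this remainder, the $L^2$ error is then equivalent to $\mathcal N_1$. The number $\alpha_h$ is only one moment of $\V\delta$, and it can vanish while $\mathcal N_1$ does not.

We now specialize to quadrature rules
\begin{equation}
\V g_h|_e=\sum_jw_{e,j}\,\V g(\V x_{e,j}),\qquad \V x_{e,j}\in\bar e,\qquad\sum_j|w_{e,j}|\le C_0,
\label{rule}
\end{equation}
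that return the exact average of every affine function. The barycenter rule and the Gauss rules are of this kind.

\begin{thm}
\label{thm:rates}
Let $\Omega$ be a Lipschitz polygon or polyhedron and let $\mathcal T_h$ be shape-regular. Let $\V g_h$ be given by a rule \eqref{rule} that is exact for affine functions, and let $\|\omega_h\|\le C_0$. Assume that $\V u\in H^\tau(\Omega)^d$ with $\frac32<\tau\le\frac52$, and that $\V f-\nabla\phi\in H^\kappa(\Omega)^d$ with $0\le\kappa\le1$ for some $\phi\in H^1(\Omega)$. Then
\begin{align}
\|\nabla\V u-\nabla_w\V u_h\|+\mu^{-1}\|\Qo p-p_h\|&\le Ch^{\min(\tau-1,1)}\|\V u\|_\tau+C\mu^{-1}h^{1+\kappa}\|\V f-\nabla\phi\|_\kappa,\label{rate1}\\
\|\Qo\V u-\V u_h^\circ\|&\le Ch^{\tau-1/2}\|\V u\|_\tau+C\mu^{-1}h^{1+\kappa}\|\V f-\nabla\phi\|_\kappa .\label{rate2}
\end{align}
In particular, if $\V u\in H^{2+\kappa}(\Omega)^d$ with $0\le\kappa\le1$, then
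\begin{align}
\|p-p_h\|&\le Ch(\|p\|_1+\mu\|\V u\|_2),\label{rate3}\\
\|\nabla\V u-\nabla_w\V u_h\|+\|\V u-\V u_h^\circ\|&\le Ch\|\V u\|_2,\label{rate4}\\
\|\Qo\V u-\V u_h^\circ\|&\le Ch^{1+\kappa}\|\V u\|_{2+\kappa}.\label{rate5}
\end{align}
\end{thm}

\begin{proof}
Let $t=\tau-\frac12\in(1,2]$. Extending $\V u$ to $\mathbb R^d$ and taking traces on hyperplanes gives $\|\V g\|_{H^t(F)}\le C\|\V u\|_\tau$ on each flat face $F$ of $\Omega$. Since $t>(d-1)/2$, the Sobolev embedding and the Bramble--Hilbert lemma on a boundary facet yield
\[
\|\V\delta\|_e\le C|e|^{1/2}\inf_{\V\ell\text{ affine}}\|\V g-\V\ell\|_{L^\infty(e)}\le Ch_e^t|\V g|_{t,e}.
\]
By \eqref{DN}, $D_h\le Ch^{\tau-1}\|\V u\|_\tau$ and $\mathcal N_s\le Ch^{\tau-1/2}\|\V u\|_\tau$. Also $\min(\tau-1+s,2)\ge\tau-\frac12$. Theorem~\ref{thm:main} and Lemma~\ref{lem:approx} now give \eqref{rate1} and \eqref{rate2}.

If $\V u\in H^2(\Omega)^d$, then $p\in H^1(\Omega)$ and $\V f-\nabla p=-\mu\Delta\V u$, so we may take $\phi=p$. The choice $\tau=2$, $\kappa=0$ and the approximation property of $\Qo$ give \eqref{rate3} and \eqref{rate4}. The choice $\tau=\min(2+\kappa,\frac52)$ gives \eqref{rate5}.
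\end{proof}

Compared with \cite[Theorem~3.1]{HW}, these bounds contain no $\alpha_h$ and need no convexity. With the distribution by volume they need no quasi-uniformity either. The factor $\|\V f\|$ in the pressure bound of \cite{HW} is replaced by $\|p\|_1+\mu\|\V u\|_2$, because $\V f$ alone does not control the solution when $\V g\ne0$.

\section{Sharpness of the estimates and random boundary quadrature}
\label{SEC:sharp}

For $H^2$ velocities, \eqref{rate5} gives a lower order than \eqref{HWclaim}. In this section we show that the loss is real, and then how to avoid it.

\subsection{Deterministic rules}

\begin{thm}
\label{thm:sharp}
Let $\Omega$ be any Lipschitz polygon or polyhedron. Let the meshes be quasi-uniform, and let the rule \eqref{rule} have at most $C_0$ nodes per facet. For every sufficiently small $h$ there are two smooth solutions of \eqref{stokes} for which $\V g_h=0$, $\alpha_h=0$ and
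\[
\|\Qo\V u-\V u_h^\circ\|\ge c .
\]
For $1\le\tau\le3$ and $0\le\kappa\le1$ they satisfy, respectively,
\begin{enumerate}
\item[(a)] $\|\V u\|_\tau\le Ch^{1/2-\tau}$ and $\|\V f\|_1\le C\mu$;
\item[(b)] $\V g=0$, $\|\V u\|_\tau\le Ch^{1-\tau}$ and $\|\V f\|_\kappa\le C\mu h^{-1-\kappa}$.
\end{enumerate}
The constants may depend on the quasi-uniformity. Part (a) also holds for the smoothed load. Consequently, neither exponent in \eqref{rate2} can be increased, nor can the exponent in \eqref{rate5}.
\end{thm}

\begin{proof}
By scaling $\V f$ and $p$ we may take $\mu=1$. Let $\V\Psi$ be a fixed smooth divergence-free field that vanishes on $\partial\Omega$, and put $\V\varphi=-\Delta\V\Psi$. Then $(\V u,\V\varphi)=(\V f,\V\Psi)-(\V g,\partial_{\V n}\V\Psi)_{\partial\Omega}$. If $\V g_h=0$, then \eqref{ibp} and \eqref{CR} give $(\V u_h^\circ,\V\varphi)=(\V f,\Lambda_hI_h\V\Psi)+\mathcal O(h\|\nabla_h\V U\|)$. Hence
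\begin{equation}
(\Qo\V u-\V u_h^\circ,\V\varphi)=(\V f,\V\Psi-\Lambda_hI_h\V\Psi)-(\V g,\partial_{\V n}\V\Psi)_{\partial\Omega}
+\mathcal O\big(h\|\nabla_h\V U\|+h^2\|\V u\|_1\big).
\label{test}
\end{equation}
By \eqref{interp} and \eqref{E}, we also have $\|\V\Psi-\Lambda_hI_h\V\Psi\|\le Ch$, and $\|\Lambda_h\V v\|\le C\|\nabla_h\V v\|$ on $\V X_h^0$. All of this remains true with $E_h$ in place of $\Lambda_h$.

Below, $B_a$ is the ball of radius $a$ about the origin, and $\zeta\in C_c^\infty(B_{3a})$ equals $1$ on $B_{2a}$. The coordinate vectors are $\V i_1,\dots,\V i_d$, and $\Gamma$ is the fundamental solution of $\Delta$.

(a) Choose coordinates and $a$ so that $\Omega\cap B_{3a}=B_{3a}\cap\{x_d>0\}$. We hide bumps between the nodes, as in the classical lower bounds for quadrature \cite{Novak}. There are $\mathcal O(h^{1-d})$ nodes. We can therefore divide a fixed cube in $B_a\cap\{x_d=0\}$ into equal subcubes, of side comparable to $h$, at least half of which contain no node in their interior. Place a rescaled copy of a fixed nonnegative smooth bump of height one inside each of these. The sum $\theta$ vanishes at all nodes and satisfies
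\[
c\le\int\theta\le C,\qquad \|\theta\|_{H^t(\mathbb R^{d-1})}\le Ch^{-t}\quad(0\le t\le3).
\]
For $x_d>0$ let $\Phi(\V x)=2\int\Gamma(\V x-(y,0))\theta(y)\,dy$. This function is harmonic, and $\partial_d\Phi$ is the Poisson integral of $\theta$. Define a skew-symmetric matrix $T$ and its divergence $\V v$ by
\[
T=x_d(\V i_1\otimes\nabla\Phi-\nabla\Phi\otimes\V i_1),\qquad
\V v=\nabla\cdot T=(\partial_d\Phi)\V i_1-x_d\nabla\partial_1\Phi .
\]
Then $\Delta\V v=\nabla q$ with $q=-2\partial_1\partial_d\Phi$. The tangential Fourier transform of $\nabla^k\V v$ is bounded by $C|\xi|^k(1+|\xi|x_d)e^{-|\xi|x_d}|\hat\theta(\xi)|$. Thus the $L^2$ norm of $\nabla^k\V v$ on the half-space is at most $Ch^{1/2-k}$ for $k=1,2,3$.

Set $\V u=\nabla\cdot(\zeta T)$, $p=\zeta q$ up to a constant, and $\V f=-\Delta\V u+\nabla p$. Skew-symmetry gives $\nabla\cdot\V u=0$. Since $T=0$ on $\{x_d=0\}$, the boundary datum is $\V g=\theta\V i_1$, so $\V g_h=0$. In $B_{2a}$ we have $\V u=\V v$ and $\V f=0$. In $B_{3a}\setminus B_{2a}$ every derivative of $\Phi$ is bounded independently of $h$. The bounds in (a) follow from the Poincar\'e inequality and interpolation, and \eqref{CR} gives $\|\nabla_h\V U\|\le C$.

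Take $\V\Psi=(\V i_1\partial_d-\V i_d\partial_1)(\zeta x_d^2/2)$. Then $\partial_{\V n}\V\Psi=-\V i_1$ on the support of $\theta$. The right side of \eqref{test} equals $\int\theta+\mathcal O(h)$, which proves (a).

(b) Now choose the origin and $a$ so that $B_{3a}\subset\Omega$, and write $\nabla^\perp=\V i_1\partial_2-\V i_2\partial_1$. Inside each element $K\subset B_a$ place a rescaled nonnegative smooth bump of height one and radius comparable to $h$. The sum $b$ satisfies $c\le\int b\le C$ and $\|b\|_j\le Ch^{-j}$ for $j\le2$. Let
\[
\Phi=-\Gamma*b,\qquad \V u=\nabla^\perp(\zeta\Phi),\qquad p=0,\qquad \V f=-\Delta\V u=\nabla^\perp b+\V f_1 .
\]
The field $\V f_1$ vanishes in $B_{2a}$ and is bounded independently of $h$. Plancherel's theorem gives $\|\V u\|_k\le C\|b\|_{k-1}$ for $k=1,2,3$, and the bounds in (b) follow by interpolation.

Every field in $RT_0(K)$ is a gradient, and $b$ vanishes near $\partial K$. Therefore $(\nabla^\perp b,\Lambda_h\V v)=0$ for all $\V v$. The scheme thus sees only $\V f_1$, and $\|\nabla_h\V U\|\le C$. Take $\V\Psi=-\nabla^\perp(\zeta(x_1^2+x_2^2)/2)$. The right side of \eqref{test} equals $(\nabla^\perp b,\V\Psi)+\mathcal O(h)=2\int b+\mathcal O(h)$, which proves (b).

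Finally, take $\phi=0$ in \eqref{rate2}. In case (a) the first term on the right is bounded and the second is $\mathcal O(h)$. In case (b) the first term is $\mathcal O(h^{1/2})$, while the second term and the right side of \eqref{rate5} are bounded. A larger exponent would in each case force the error to tend to zero.
\end{proof}

Each of the two examples contradicts \eqref{HWclaim}. They correspond to two steps in its proof in \cite{HW}. That proof treats the discrete error as vanishing on $\partial\Omega$ while using identities that require exact facet averages. It also bounds $\Lambda_hI_h\V\Psi-\Qo\V\Psi$ by $\mathcal O(h^2)$, whereas this difference is in general of order $h$.

On a convex domain, the limit $3/2$ applies to every deterministic method that knows $\V f$ and the values of $\V g$ at these nodes. To see this, subtract from the velocity in (a) the solution with the same force and zero boundary values, which is bounded in $H^2$ by Lemma~\ref{lem:reg}. The difference $\tilde{\V u}$ has zero force, vanishes at the nodes, and satisfies $\|\tilde{\V u}\|_2\le Ch^{-3/2}$ and $(\tilde{\V u},\V\varphi)=\int\theta$. No such method can distinguish $\tilde{\V u}$ from $-\tilde{\V u}$.

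\subsection{A random rule}

On each boundary facet $e$, independently, draw one uniformly distributed point. Let $\V x_{e,1},\dots,\V x_{e,d}$ be the points obtained by cyclic shifts of its $d$ barycentric coordinates, and set
\begin{equation}
\V g_h|_e=\frac1d\sum_{j=1}^d\V g(\V x_{e,j}).
\label{random}
\end{equation}
Each node is uniformly distributed, so the rule is almost surely well defined for $\V g\in L^2(\partial\Omega)^d$, and it is unbiased. The mean of the nodes is $\V x_e$, so the rule is exact for affine functions. We write $\Ex$ for the expectation, and put $L_h=(1+|\ln h|)^{1/2}$ if $d=2$ and $s=1$, and $L_h=1$ otherwise.

\begin{thm}
\label{thm:random}
Let $\Omega$ be a Lipschitz polygon or polyhedron and let $\mathcal T_h$ be shape-regular. Let $\V g_h$ be given by \eqref{random}, and let $\omega_h$ be deterministic with $\|\omega_h\|\le C_0$. Then every weak solution with $\V f\in L^2(\Omega)^d$ satisfies
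\begin{align}
\big(\Ex\|\nabla\V u-\nabla_w\V u_h\|^2+\mu^{-2}\,\Ex\|\Qo p-p_h\|^2\big)^{1/2}&\le C(\mathcal E_h+\osc),\label{ran1}\\
\big(\Ex\|\Qo\V u-\V u_h^\circ\|^2\big)^{1/2}&\le C(L_h\mathcal E_{h,s}+\osc).\label{ran2}
\end{align}
For the smoothed load the term $\osc$ is absent. If, in addition, $\Omega$ is convex and $\V u\in H^2(\Omega)^d$, then
\begin{equation}
\big(\Ex\|\Qo\V u-\V u_h^\circ\|^2\big)^{1/2}\le CL_hh^2\|\V u\|_2 .
\label{ran3}
\end{equation}
For $d=2$ and quasi-uniform meshes, the factor $L_h$ in \eqref{ran3} is of the best possible order for this rule.
\end{thm}

\begin{proof}
The values $\V\delta_e=\V\delta|_e$ are independent and have mean zero. They do not change if an affine function $\V\ell$ is subtracted from $\V g$. Jensen's inequality therefore gives $\Ex\|\V\delta\|_e^2\le\|\V g-\V\ell\|_e^2$. Take $\V\ell=I_h\V u|_K$, where $K$ is the element containing $e$. By the trace inequality and \eqref{interp},
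\[
G^2:=\sum_{e\subset\partial\Omega}h_e^{-1}\,\Ex\|\V\delta\|_e^2\le C\sum_{K\cap\partial\Omega\ne\emptyset}\|\nabla\V u-\Qo\nabla\V u\|_K^2 .
\]
Since $\rho\le2h$ on these elements, we have $G\le C\mathcal E_h$ and $h^sG\le C\mathcal E_{h,s}$. By \eqref{DN}, $\Ex D_h^2\le CG^2$, and \eqref{ran1} follows from Theorem~\ref{thm:main}.

Next write $\mathcal F=\sum_e\mathcal F_e$, where
\[
\mathcal F_e(\V\Psi,\psi)=(\V\delta_e,\psi\V n-\partial_{\V n}\V\Psi)_e-|e|(\V\delta_e\cdot\V n)(\omega_h,\psi).
\]
These are independent random elements of the Hilbert space $(\mathcal H^s)'$ with mean zero. Hence
\begin{equation}
\Ex\mathcal N_s^2=\sum_{e\subset\partial\Omega}\Ex\|\mathcal F_e\|_{(\mathcal H^s)'}^2 .
\label{orth}
\end{equation}
For $v\in H^s(\Omega)$, the scaled trace inequality gives $\int_e|v|\le Ch_e^{d/2-1}(\|v\|_K+h_e^s|v|_{s,K})$. Moreover, $\|v\|_K\le CL_hh^s\|v\|_s$ by H\"older's inequality. For $s<d/2$ this uses the embedding $H^s\subset L^{2d/(d-2s)}$. For $d=2$ and $s=1$ it uses $\|v\|_{L^m}\le C\sqrt m\,\|v\|_1$ with $m=2+|\ln h|$. Since also $|e|\le Ch_e^{d/2-1}h^s$, we obtain
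\[
\|\mathcal F_e\|_{(\mathcal H^s)'}\le CL_hh^sh_e^{d/2-1}|\V\delta_e|,\qquad\text{and so}\qquad
\Ex\mathcal N_s^2\le CL_h^2h^{2s}G^2 .
\]
Now \eqref{main3} gives \eqref{ran2}, and Lemma~\ref{lem:approx} gives \eqref{ran3}.

For the last assertion, let a side of $\Omega$ lie on $\{x_2=0\}$. Choose a smooth function $\beta$, supported in the unit disk and odd in $x_1$, with $\beta(\cdot,0)\not\equiv0$. Let $\epsilon$ be one quarter of the shortest facet length, and set
\[
\V u=\nabla^\perp\sum_e\epsilon\,\beta\big((\V x-\V x_e)/\epsilon\big),\qquad p=0,
\]
where the sum runs over the facets in the middle third of that side. For small $h$ we have $\|\V u\|_2^2\le Ch^{-3}$, and hence $\Ex\mathcal R_h^2\le Ch$ for the smoothed load. On each of these facets, $\V g\cdot\V n$ is even about $\V x_e$ and has mean zero. Thus $\Ex|\V\delta_e\cdot\V n|^2=|e|^{-1}\|\V g\cdot\V n\|_e^2\ge c$.

Test $\mathcal F_e$ with $\V\Psi=0$ and $\psi=-\ln\max(|\V x-\V x_e|,h)$. This function equals $|\ln h|$ on $e$, and it satisfies $\|\psi\|\le C$ and $\|\psi\|_1\le CL_h$. Therefore $\Ex\|\mathcal F_e\|_{(\mathcal H^1)'}^2\ge ch^2L_h^2$, and \eqref{orth} gives $\Ex\mathcal N_1^2\ge chL_h^2$. For small $h$, the lower bound in \eqref{main3} yields $\Ex\|\Qo\V u-\V u_h^\circ\|^2\ge chL_h^2\ge cL_h^2h^4\|\V u\|_2^2$.
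\end{proof}

Apart from $L_h$, the bounds \eqref{ran1} and \eqref{ran2} are those that Theorem~\ref{thm:main} gives for exact facet averages.

\section{An example in two and three dimensions}
\label{SEC:example}

The following explicit example shows that the distribution of the defect matters even for a polynomial solution.

\begin{pro}
\label{pro:example}
Let $\Omega=(0,1)^d$, $\V u=3x_1x_2^2\,\V i_1-x_2^3\,\V i_2$ and $p=0$, and let $\V g_h|_e=\V g(\V x_e)$. Assume that the mesh is shape-regular and that $h_e\ge h/C_0$ for all boundary facets. Then, for every $\omega_h$,
\[
ch^2\|\omega_h\|\le\|\nabla\V u-\nabla_w\V u_h\|\le C(h+h^2\|\omega_h\|).
\]
\end{pro}

\begin{proof}
The function $\V g\cdot\V n$ equals $3x_2^2$ on the face $x_1=1$ and is constant on every other face. Hence
\[
\alpha_h=-3\sum_{e\subset\{x_1=1\}}\int_e(x_2-x_{e,2})^2,\qquad\text{so that}\qquad ch^2\le|\alpha_h|\le Ch^2 .
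\]
Moreover, $|\V\delta|\le Ch^2$ and $\mathcal E_h+\osc\le Ch$. The claim follows from \eqref{DN} and \eqref{main2}.
\end{proof}

In this example, first-order convergence holds exactly when $\|\omega_h\|=\mathcal O(h^{-1})$. The distribution by volume always meets this condition. Pinning on a quasi-uniform mesh gives $\|\omega_h\|$ of order $h^{-d/2}$, so in three dimensions the energy error has the exact order $h^{1/2}$.

For the equal distribution, $\|\omega_h\|^2=N^{-2}\sum_K|K|^{-1}$. Refine a quasi-uniform mesh geometrically towards one interior point until the smallest diameter is comparable to $h^5$. This can be done in a shape-regular way with $\mathcal O(|\ln h|)$ additional elements. Then $\|\omega_h\|\ge ch^{-3d/2}$, and the energy error tends to infinity as $h\to0$. The equal distribution therefore cannot be used on general shape-regular meshes.

\section{Conclusions}
\label{SEC:conclusions}

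We have analyzed the lowest-order WG scheme with approximate boundary data and consistency enforcement on Lipschitz polygons and polyhedra with shape-regular meshes. Theorem~\ref{thm:main} shows that the effect of the two modifications is governed by $D_h$ and $\mathcal N_t$ rather than by $|\alpha_h|$. For the usual quadrature rules and a defect distributed by volume, Theorem~\ref{thm:rates} gives estimates with no $\alpha_h$ term. These include second-order convergence of the element averages without convexity, provided that $\V u\in H^{5/2}$ and $\V f\in H^1$. By Theorem~\ref{thm:sharp}, neither index can be lowered.

The smoothness of $\V u$ is an assumption, and solutions with reentrant corner singularities fall under the lower values of $\tau$. On convex domains, the random rule and the smoothed load recover the bound $h^2\|\V u\|_2$ in the root mean square sense, with a factor $|\ln h|^{1/2}$ in two dimensions (Theorem~\ref{thm:random}). All variants considered here have the same matrix and a consistent right-hand side, so the preconditioners of \cite{HW} can be applied to them without change.

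\end{document}
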